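\documentclass[a4paper,10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Bp}{\mathcal{B}_+}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\wb}{\overline{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf Routing Games without Convexity or Monotonicity:\\
Smoothed Existence of Nash Equilibria\\ and their Nonatomic Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
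\maketitle

\begin{abstract}
We study atomic routing games with arbitrary compact strategy sets, continuous utilities, and link costs of class $C^3$ that need not be convex or monotone. Such a game may have no pure Nash equilibrium, however small its players. We prove that an exact one exists with probability $1-O(\sqrt{\wb}/\sigma)$ once Gaussian constants of standard deviation $\sigma$ are added to the link costs and to each player's marginal utilities. Here $\wb$ is the size of the largest player, while the links, their costs and a bound on the total size are fixed. For weighted unsplittable games, random link constants alone give existence with probability tending to one. We then identify the limits of these equilibria. For almost every vector of link tolls, the Wardrop loads that are approached by Nash equilibria along every approximating sequence, under every admissible vanishing noise, are exactly the local minimizers of the Beckmann potential.
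\end{abstract}

\section{Introduction}

\textbf{Motivation.} A Wardrop equilibrium (WE) is meant to describe the Nash equilibria (NE) of a game with many small players. Jacquot and Wan \cite{JW18} justified this reading for populations whose members all have their own convex strategy set and concave utility. They assume convex increasing link costs, and they close by asking what happens for nonmonotone or nondifferentiable functions, and for general aggregative games. We address smooth nonmonotone costs and smooth aggregative games.

Costs that decrease over some range arise from economies of scale, for example in public transport. They create two difficulties. The nonatomic game can have several equilibrium loads, and it is not clear which of them reflect the atomic games. More seriously, the atomic games may have no pure equilibrium at all: the players' problems are not convex, so Rosen's theorem \cite{Rosen} does not apply, and there is in general no potential. The second difficulty is familiar from weighted unsplittable routing, where it occurs even for increasing costs \cite{HK}.

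\textbf{Main results.} Throughout, strategy sets are compact, utilities are continuous, costs are $C^3$, and equilibria are pure and exact.

Theorem~\ref{thm:exist} shows that nonexistence is rare when players are small. Take a game on $T$ links, with players of sizes $w_i$ and $\sum_i w_i\le M$. Add independent Gaussian constants of standard deviation $\sigma$ to each link cost and to each marginal utility of each player. The resulting game has an NE with probability at least
\[
1-\frac{6L\sqrt{MT}}{\sigma}\sum_i w_i^{3/2},
\]
where $L$ depends only on $M$ and on the second and third derivatives of the costs. The bound is uniform over strategy sets and utilities. It extends to every aggregative game whose cost map has a symmetric Jacobian, and to no other $C^3$ cost map (Proposition~\ref{prop:sym}). For weighted unsplittable games no individual noise is needed: an NE exists for all vectors of link tolls in the unit cube, except for a set of measure $O(\max_i w_i^{1/5})$ (Theorem~\ref{thm:unsplit}).

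Theorem~\ref{thm:char} identifies the limits. Call a load a \emph{robust limit} if NE approach it with probability tending to one, along every approximating sequence and under every admissible vanishing noise (Definition~\ref{def:robust}). For almost every toll vector, the robust limits are exactly the local minimizers of the Beckmann potential. Near any other WE, one additional player of vanishing size destroys all NE, for a suitable admissible noise whose level depends on the player. Finally, if players are sampled from a population with Gaussian taste shocks, every strict local minimizer is approached by NE without any perturbation of the costs (Theorem~\ref{thm:sample}).

The existence proofs use no fixed point theorem. We minimize an approximate potential and observe that the minimizer is an exact NE for a slightly different value of the noise. The map from the first value to the second is injective and does not decrease volume. As it moves points very little, its image has probability close to one.

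\textbf{Related work.} The convergence of splittable NE to a WE goes back to Haurie and Marcotte \cite{HM}. The quantitative and heterogeneous versions in \cite{JW18,JW18b,JW19,PGPKL} rely on convexity and monotonicity. For weighted unsplittable games, Harks and Klimm \cite{HK} showed that a class of continuous costs guarantees a pure NE only if it consists of affine functions, or of exponentials with a common rate. The limit theory of Cominetti, Scarsini, Schr\"oder and Stier-Moses \cite{CSSS} accordingly works with mixed equilibria.

Large nonconvex games are known to have \emph{approximate} pure equilibria; see Kalai \cite{Kalai} and, for aggregative games, Liu, Oudjane and Wan \cite{LOW}. The closest results on \emph{exact} equilibria that we know of are those of Carmona and Podczeck \cite{CP20,CP21}. They allow much more general anonymous payoffs, and obtain existence in large games close to a topologically generic limit. Theorem~\ref{thm:exist} instead bounds a probability around every finite game, in the manner of smoothed analysis \cite{ST}. Unlike in Harsanyi's purification \cite{Har}, all players observe the noise.

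Several ingredients are borrowed. Our approximate potential is the exact potential for affine costs \cite{FKS}, with the slopes evaluated at the current load. That a random linear term isolates a minimizer underlies the isolation lemma \cite{BV} and Jensen's lemma \cite[Lemma A.3]{CIL}. Our volume argument adapts the Alexandrov--Bakelman--Pucci method behind the latter to a field that is not a gradient. Optima of potentials are also selected by evolutionary dynamics \cite{San} and by robustness to incomplete information \cite{Ui}. The role of the additional player resembles that of the marginal entrant of Novshek and Sonnenschein \cite{NS}.

\textbf{Structure.} Section~\ref{sec:model} defines the games. Section~\ref{sec:exist} proves the existence theorems, and Section~\ref{sec:limits} characterizes the limits. Section~\ref{sec:app} gives two applications.

\medskip
\noindent\textbf{Notation.} We write $|\cdot|$ for Euclidean and operator norms, and $\Bp(r):=\{x\in\R^T_+:|x|\le r\}$. For profiles $x=(x_i)_i$ and $y=(y_i)_i$, capital letters denote the loads $X=\sum_i x_i$ and $Y=\sum_i y_i$.

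\section{Nonconvex Routing: Atomic and Nonatomic}\label{sec:model}

\subsection{Atomic Routing Game}

\begin{definition}\textbf{Atomic Game}\\
An atomic game $\G$ consists of a cost map $c:\R^T\to\R^T$ and players $i=1,\dots,I$. Player $i$ has a size $w_i>0$, a nonempty compact strategy set $\X_i\subset\Bp(w_i)$ and a continuous utility $u_i:\X_i\to\R$. She minimizes
\[
f_i(x):=\ip{x_i}{c(X)}-u_i(x_i).
\]
An NE is a profile in $\X:=\prod_i\X_i$ at which no player can lower her cost by deviating alone.
\end{definition}

We let $M$ be an upper bound on $\sum_i w_i$, and set $\wb:=\max_i w_i$ and $H:=\sum_i w_i^2\le M\wb$.

\begin{assumption}\textbf{Smooth symmetric costs}\label{ass}
The map $c$ is $C^3$, and its Jacobian $Dc$ is symmetric on $\R_+^T$.
\end{assumption}

Symmetry is automatic in a routing game, where $c(X)=(c_t(X_t))_t$. The topology of the network is encoded in the sets $\X_i$. Assumption~\ref{ass} is in force everywhere except in Proposition~\ref{prop:sym}. It gives $c=\nabla B$ on $\R^T_+$, with $B(X):=\int_0^1\ip{c(sX)}{X}\dd s$. We fix $C_1,L>0$ such that
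\[
|Dc|\le C_1,\qquad |D^2c|\le L,\qquad M|D^3c|\le L\qquad\text{on }\Bp(M).
\]

\begin{example}\label{ex:none}
Take one link with $c(X)=-(X-20)^2$, and two players with $\X_1=[0,1]$, $u_1(x)=-10x$, $\X_2=[14,18]$ and $u_2(x)=100x$. The cost $f_2$ is strictly concave in $x_2$, so $x_2\in\{14,18\}$ at an NE. We have $\partial_1f_1\le-5$ if $x_2=14$, and $\partial_1f_1\ge6$ if $x_2=18$. This leaves the profiles $(1,14)$ and $(0,18)$. But $f_2(x_1,18)-f_2(x_1,14)$ equals $-68$ at $x_1=1$ and $32$ at $x_1=0$. There is no NE.

Now take $c(X)=-(X-1)^2$, multiply the two sets by $\eps$ and the two marginal utilities by $\eps^2$, and add arbitrarily small players with singleton strategy sets and total load $1-20\eps$. This is the same game, with costs multiplied by $\eps^3$. Hence NE can fail to exist for a fixed cost function and arbitrarily small players.
\end{example}

\begin{definition}\textbf{Smoothed Game}\\
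For $\xi=(\xi_i)_i\in\R^{IT}$, let $\G(\xi)$ be the game with costs $f_i(x)+\ip{\xi_i}{x_i}$. Given noise levels $0<\sigma_i\le\sigma_0$, the smoothed game is $\G(\xi)$ with
\[
\xi_i=\sigma_0g_0+\sigma_ig_i,
\]
where $g_0,\dots,g_I$ are independent standard Gaussian vectors of $\R^T$. Its granularity is
\[
\chi:=\sum_{i=1}^I\frac{w_i^{3/2}}{\sqrt{\sigma_0\sigma_i}}.
\]
\end{definition}

The term $\sigma_0g_0$ is a random vector of tolls, and $\sigma_ig_i$ is a taste shock of player $i$. If all levels equal $\sigma$, then $\chi\le M\sqrt{\wb}/\sigma$. By compactness, the set of $\xi$ for which $\G(\xi)$ has an NE with load in a given closed set is closed.

\subsection{The Nonatomic Game and its Potential}

\begin{definition}\textbf{Nonatomic Game}\\
In a nonatomic game $G$, the players form a complete atomless probability space $\Theta$. Player $\theta$ has a nonempty compact set $\X_\theta\subset\Bp(M)$ and a continuous utility $u_\theta$. The graph of $\theta\mapsto\X_\theta$ and the map $(\theta,x)\mapsto u_\theta(x)$ are measurable, and $\theta\mapsto\max u_\theta$ is integrable.

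A WE is a measurable profile $(x_\theta)_\theta$, with load $X=\int x_\theta\dd\theta$, such that $x_\theta$ maximizes $u_\theta-\ip{c(X)}{\cdot}$ on $\X_\theta$ for almost all $\theta$. We then call $X$ a Wardrop load.
\end{definition}

The population matters only through its \emph{surplus function}
\[
V(\pi):=\int_\Theta\max_{x\in\X_\theta}\big(u_\theta(x)-\ip{\pi}{x}\big)\dd\theta,
\]
which is convex and $M$-Lipschitz. The aggregate utility and the \emph{Beckmann potential} are
\[
U(X):=\inf_\pi\big(V(\pi)+\ip{\pi}{X}\big),\qquad W:=B-U.
\]
The function $U$ is concave, upper semicontinuous, and equal to $-\infty$ outside $\Bp(M)$. Without utilities, $W$ is the restriction of $B$ to the feasible loads, as in \cite{BMW}. Local minimizers of $W$ are understood to have finite value. By Fenchel duality,
\begin{equation}\label{eq:fenchel}
-X\in\partial V(\pi)\iff U(X)=V(\pi)+\ip{\pi}{X}\iff\pi\text{ is a supergradient of $U$ at }X.
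\end{equation}

\begin{proposition}\textbf{Dual formulation of a WE}\label{prop:dual}\\
A vector $X$ is a Wardrop load if and only if $-X\in\partial V(c(X))$. Every local minimizer of $W$ is a Wardrop load.
\end{proposition}
\begin{proof}
The subdifferential of the integrand of $V$ is minus the convex hull of the set of maximizers. Subdifferentiation commutes with the integral \cite{IT}, and convex hulls do not change a set-valued integral over an atomless space \cite{Aum}. This gives the first claim. At a local minimizer $X$ of $B-U$, the vector $\nabla B(X)=c(X)$ is a supergradient of $U$, and \eqref{eq:fenchel} gives the second.
\end{proof}

We use Minty's parametrization \cite{Minty}. For $z\in\R^T$, let $\Pi(z)$ minimize $V(\pi)+\frac12|\pi-z|^2$, and set
\[
\ell(z):=\Pi(z)-z,\qquad\Gamma(z):=\Pi(z)-c(\ell(z)).
\]
The pairs $(\pi,X)$ satisfying \eqref{eq:fenchel} are exactly the pairs $(\Pi(z),\ell(z))$, with $z=\pi-X$. Thus Wardrop loads correspond to zeros of $\Gamma$. Both $\Pi$ and $-\ell$ are $1$-Lipschitz gradients of convex functions, and $\Gamma$ is Lipschitz.

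\begin{definition}\textbf{Regular Wardrop load}\\
A Wardrop load $X^*$ is regular if $\Pi$ is differentiable at $z^*:=c(X^*)-X^*$ and $D\Gamma(z^*)$ is invertible.
\end{definition}

\begin{proposition}\label{prop:generic}
For almost every $b\in\R^T$, the nonatomic game with costs $c+b$ has finitely many Wardrop loads, and all of them are regular.
\end{proposition}
\begin{proof}
These loads correspond to the points of the compact set $\Gamma^{-1}(b)$. By Rademacher's theorem and the area formula, $\Gamma$ maps to a null set the points where $\Pi$ is not differentiable or $D\Gamma$ is singular. For $b$ outside this null set, every point of $\Gamma^{-1}(b)$ is regular, hence isolated.
\end{proof}

\section{Existence of Exact Nash Equilibria}\label{sec:exist}

\subsection{From an Approximate Potential to Exact Equilibria}\label{sec:transport}

On the convex set $\mathcal D:=\prod_i\Bp(w_i)$, define
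\[
\Psi(x):=B(X)+\frac12\sum_j\ip{x_j}{Dc(X)x_j},\qquad e(x):=-\frac12\sum_jD^2c(X)[x_j,x_j]\in\R^T.
\]
Since the derivatives of $B$ are symmetric, differentiation gives
\begin{equation}\label{eq:common}
\nabla_{x_i}\big(\ip{x_i}{c(X)}-\Psi(x)\big)=e(x)\qquad\text{for every }i.
\end{equation}
So $\Psi$ fails to be a potential by a small term, which is the same for all players. Choose $\kappa,\lambda_1,\dots,\lambda_I>0$ such that
\begin{equation}\label{eq:kappa}
\frac{LH}{M}\le\frac\kappa2,\qquad L^2\sum_i\frac{w_i^2}{\lambda_i}\le\frac\kappa2,
\end{equation}
and let $Q(y):=\frac\kappa2|Y|^2+\frac12\sum_i\lambda_i|y_i|^2$.

\begin{lemma}\label{lem:error}
For all $x\in\mathcal D$ and $y\in\R^{IT}$, we have $|\ip{De(x)y}{Y}|\le Q(y)$.
\end{lemma}
\begin{proof}
We have $De(x)y=-\frac12\sum_jD^3c(X)[x_j,x_j,Y]-\sum_jD^2c(X)[x_j,y_j]$. By \eqref{eq:kappa} and the Cauchy--Schwarz inequality,
\[
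|De(x)y|\le\frac{LH}{2M}|Y|+L\sum_jw_j|y_j|\le\frac\kappa4|Y|+\Big(\frac\kappa2\sum_j\lambda_j|y_j|^2\Big)^{1/2}.
\]
After multiplication by $|Y|$, the last term is at most $\frac\kappa4|Y|^2+\frac12\sum_j\lambda_j|y_j|^2$.
\end{proof}

Fix $Z\in\R^T$ and a nonempty compact set of profiles $\K\subset\X$. For $p\in\R^{IT}$, consider
\begin{equation}\label{eq:min}
\min_{x\in\K}\ \Psi(x)-\sum_iu_i(x_i)-\frac\kappa2|X-Z|^2-\frac12\sum_i\lambda_i|x_i|^2+\ip px.
\end{equation}
The value is a finite concave function of $p$, and every minimizer is a supergradient of it. By the Alexandrov--Mignot theorem (see \cite{AA}), the superdifferential of such a function is single-valued and differentiable almost everywhere. Hence there is a Borel set $\Omega$ of full measure on which the minimizer $x(p)$ is unique and differentiable relative to $\Omega$. Its derivative is $-N(p)$, with $N(p)$ symmetric positive semidefinite. Define
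\[
A_i(x):=\lambda_ix_i+\kappa(X-Z)+e(x),\qquad\Xi(p):=p-A(x(p))\quad(p\in\Omega).
\]

\begin{lemma}\label{lem:NE}
If all unilateral deviations from $x(p)$ belong to $\K$, then $x(p)$ is an NE of $\G(\Xi(p))$.
\end{lemma}
\begin{proof}
Let $x=x(p)$, and let $x+y$ be a deviation of player $i$, so that $Y=y_i$. Write $\Delta$ for increments from $x$ to $x+y$. Minimality in \eqref{eq:min} gives
\[
\Delta\Psi-\Delta u_i+\ip{p_i-\lambda_ix_i-\kappa(X-Z)}{y_i}\ge Q(y).
\]
By \eqref{eq:common} and Lemma~\ref{lem:error},
\[
\Delta f_i-(\Delta\Psi-\Delta u_i)=\int_0^1\ip{e(x+sy)}{y_i}\dd s\ge\ip{e(x)}{y_i}-\tfrac12Q(y).
\]
Adding the two inequalities gives $\Delta f_i+\ip{\Xi_i(p)}{y_i}\ge\frac12Q(y)\ge0$.
\end{proof}

The map $\Xi$ is in general discontinuous, and its image has holes. The next lemma controls their total size.

\begin{lemma}\label{lem:volume}
For every probability density $\rho$ on $\R^{IT}$ and every Borel set $E\subset\Omega$, the set $\Xi(E)$ is measurable and
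\[
\int_{\Xi(E)}\rho(\xi)\dd\xi\ge\int_E\rho(\Xi(p))\dd p.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:error}, the $C^1$ map $A$ satisfies on $\mathcal D$
\begin{equation}\label{eq:mono}
\ip{DA(x)y}{y}=2Q(y)+\ip{De(x)y}{Y}\ge Q(y).
\end{equation}

We first show that $\Xi$ is injective. Let $x=x(p)$ and $x'=x(p')$. Minimality gives $\ip{p-p'}{x-x'}\le0$. If $\Xi(p)=\Xi(p')$, then $p-p'=A(x)-A(x')$, and \eqref{eq:mono} gives $\ip{p-p'}{x-x'}\ge Q(x-x')$. Hence $x=x'$, and then $p=p'$.

Next, $\Xi$ is differentiable relative to $\Omega$, with
\[
\det D\Xi=\det(\Id+DA\,N)=\det\big(\Id+N^{1/2}DA\,N^{1/2}\big).
\]
By \eqref{eq:mono}, the quadratic form of the last matrix is at least $|y|^2$. All its singular values are therefore at least $1$, and $|\det D\Xi|\ge1$.

A set on which a map is approximately differentiable is a countable union of measurable sets on which the map is Lipschitz \cite[3.1.8]{Fed}. The area formula \cite[3.2.5]{Fed} on these sets, together with injectivity, gives $\int_{\Xi(E)}\rho=\int_E\rho(\Xi(p))\,|\det D\Xi(p)|\dd p$.
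\end{proof}

\subsection{General Players: Existence in the Smoothed Game}

\begin{theorem}\textbf{Existence of an NE}\label{thm:exist}\\
Under Assumption~\ref{ass}, a smoothed game of granularity $\chi$ has an NE with probability at least $1-6L\sqrt{MT}\,\chi$.
\end{theorem}
\begin{proof}
Take $Z=0$ and
\begin{equation}\label{eq:choice}
\lambda_i:=L\sqrt{Mw_i\sigma_i/\sigma_0},\qquad\kappa:=2L\sigma_0\chi/\sqrt M.
\end{equation}
The second condition of \eqref{eq:kappa} holds with equality. The first holds because $H\le\sqrt M\sum_iw_i^{3/2}\le\sqrt M\sigma_0\chi$. We claim that, for every choice of $\K$ and every Borel set $E\subset\Omega$,
\begin{equation}\label{eq:gauss}
\PP\big(\xi\in\Xi(E)\big)\ge\PP(\xi\in E)-6L\sqrt{MT}\,\chi.
\end{equation}
With $\K=\X$ and $E=\Omega$, the theorem then follows from Lemma~\ref{lem:NE}.

The density of $\xi$ is $\rho(p)\propto\exp(-|a(p)|^2/2)$, where $a(p)=(a_0,\dots,a_I)$ is the solution of least norm of the equations $p_i=\sigma_0a_0+\sigma_ia_i$. The vector $a(\xi)$ is an orthogonal projection of $(g_0,\dots,g_I)$, so $\EE|a_k(\xi)|\le\sqrt T$ for each $k$.

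With $x=x(p)$, a solution of the same equations for $\Xi(p)$ is $a(p)-h$, where
\[
h_0=\frac{\kappa X+e(x)}{\sigma_0},\qquad h_i=\frac{\lambda_ix_i}{\sigma_i}.
\]
Since $|e(x)|\le LH/2\le\kappa M/4$, we have
\[
|h_0|\le\delta_0:=\tfrac52L\sqrt M\chi,\qquad|h_i|\le\delta_i:=\frac{L\sqrt M\,w_i^{3/2}}{\sqrt{\sigma_0\sigma_i}}.
\]
These bounds sum to $\delta:=\frac72L\sqrt M\chi$. Therefore
\[
\frac{\rho(\Xi(p))}{\rho(p)}\ge\exp\frac{|a|^2-|a-h|^2}{2}\ge1-\sum_{k=0}^I\delta_k|a_k(p)|-\frac{\delta^2}2.
\]
Lemma~\ref{lem:volume} gives $\PP(\xi\in\Xi(E))\ge\PP(\xi\in E)-\sqrt T\delta-\delta^2/2$. This implies \eqref{eq:gauss} if $\delta\le1$, and \eqref{eq:gauss} is trivial otherwise.
\end{proof}

For $I$ players of size $M/I$ and a common noise level $\sigma$, the probability of nonexistence is at most $6LM^2\sqrt T/(\sigma\sqrt I)$. The rescaled game of Example~\ref{ex:none} has no NE as long as $|\xi_1|,|\xi_2|\le\eps^2$. So the exponent $3/2$ in $\chi$ cannot be raised above $2$.

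The theorem holds in an aggregative game exactly when the cost map is a gradient.

\begin{proposition}\textbf{Symmetry is necessary}\label{prop:sym}\\
Let $c$ be $C^3$, with $Dc$ not symmetric at some point of $\R^T_+$. There are smoothed games with cost map $c$, bounded total size, equal noise levels and $\chi\to0$, in which the probability that an NE exists tends to $0$.
\end{proposition}
\begin{proof}
By continuity, $C:=Dc(X^0)$ is not symmetric at some $X^0$ with positive coordinates. Take a plane on which the skew part of $C$ is a nonzero form, and a basis of this plane that diagonalizes the symmetric part. After scaling, this gives $d_1,d_2$ with $\ip{d_1}{Cd_2}=1=-\ip{d_2}{Cd_1}$.

Fix $a$ with $a\pm d_i\in\R^T_+$. For small $m$, player $i\in\{1,2\}$ has the two strategies $m(a+s_id_i)$, $s_i=\pm1$. The other players have identical singleton sets with total load $X^0-2ma$, and are numerous enough that $\sum_iw_i^{3/2}=O(m^{3/2})$. For $\{i,j\}=\{1,2\}$, Taylor's formula gives
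\[
\ip{x_i}{c(X)}=m^2s_is_j\ip{d_i}{Cd_j}+\alpha_i(s_i)+\beta_i(s_j)+O(m^3)
\]
for some functions $\alpha_i,\beta_i$. With $u_i=\alpha_i$, the two players play matching pennies with stakes $m^2$, up to $O(m^3)$. Take all noise levels equal to $m^{5/4}$. Then $\chi=O(m^{1/4})$, and the noise changes their costs by $o(m^2)$ with probability tending to $1$.
\end{proof}

\subsection{Unsplittable Players: Existence for Most Tolls}

When players cannot make arbitrarily small moves, the individual shocks can be dropped.

\begin{theorem}\label{thm:unsplit}
Under Assumption~\ref{ass}, suppose that for some $s>0$, any two distinct strategies of each player $i$ are at distance at least $sw_i$. Then the set of $b\in[0,1]^T$ for which the game with costs $c+b$ has no NE has measure at most $K\wb^{1/5}$, where $K$ depends only on $C_1,L,M,T$ and $s$.
\end{theorem}
\begin{proof}
Let $\eps:=K_0\wb^{1/5}$, which we may assume to be less than $1$. Set
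\[
\kappa:=\frac{\eps^2}{5\sqrt T},\qquad r:=\frac{s\kappa}{12L\sqrt T}.
\]
For a large enough constant $K_0$, we have $\wb\le r$ and $C_1H\le\eps r^2$. Let $\Phi(x):=B(X)-\sum_iu_i(x_i)$. We build a map $p\mapsto b$ in two steps.

\emph{Locating the load.} For almost every $p\in\R^T$, all minimizers $x^0$ of $\Phi(x)-\frac\eps2|X|^2+\ip pX$ on $\X$ have the same load $X^0(p)$, namely the gradient of the value. Put $q(p):=p-\eps X^0(p)$. Minimality gives
\begin{equation}\label{eq:growth}
\Phi(x)+\ip qX\ge\Phi(x^0)+\ip q{X^0}+\tfrac\eps2|X-X^0|^2\qquad(x\in\X).
\end{equation}
It also gives $\ip{p-p'}{X^0(p)-X^0(p')}\le0$, whence
\begin{equation}\label{eq:expand}
|q(p)-q(p')|^2\ge|p-p'|^2+\eps^2|X^0(p)-X^0(p')|^2.
\end{equation}
Cut $\R^T$ into cubic cells of side $r$. Let $E$ be the set of $p\in[0,1]^T$ for which $X^0(p)$ is at distance at least $\eps r$ from the boundary of its cell. By averaging over translations of the grid, we can arrange that $E$ has measure at least $1-2T\eps$. In each cell that meets $\Bp(M)$, fix a point $Z\in\Bp(M)$.

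\emph{Freezing the slopes.} For $p\in E$, let $Z$ be the point fixed in the cell of $X^0(p)$. Let $x^1$ minimize on $\X$
\[
\Phi_Z(x)-\tfrac\kappa2|X-Z|^2+\ip qX,\qquad\text{where }\Phi_Z(x):=\Phi(x)+\tfrac12\textstyle\sum_i\ip{x_i}{Dc(Z)x_i},
\]
and put $b(p):=q-\kappa(X^1-Z)$. Comparing $x^1$ with $x^0$ and using \eqref{eq:growth},
\[
\tfrac\eps2|X^1-X^0|^2\le C_1H+\tfrac\kappa2|X^1-Z|^2\le\eps r^2+\kappa|X^1-X^0|^2+\kappa Tr^2.
\]
As $\kappa\le\eps/4$, we get $|X^1-X^0|^2\le(4+T)r^2$, and so $|X^1-Z|\le4\sqrt Tr$.

The profile $x^1$ is an NE for the costs $c+b(p)$. Indeed, a move $y_i\ne0$ of player $i$ raises $\Phi_Z+\ip bX$ by at least $\frac\kappa2|y_i|^2$. The function $f_i-\Phi_Z$ has gradient $(Dc(X)-Dc(Z))x_i$ in $x_i$. Since $w_i\le|y_i|/s$, it changes by at most
\[
L(4\sqrt Tr+2\wb)\,w_i|y_i|\le\frac{6L\sqrt Tr}{s}|y_i|^2=\frac\kappa2|y_i|^2.
\]

\emph{Measuring the image.} If $p,p'\in E$ use the same cell, the argument for \eqref{eq:expand} gives $|b-b'|\ge|q-q'|\ge|p-p'|$. If they use different cells, then $|q-q'|\ge2\eps^2r$ by \eqref{eq:expand}, while $|b-q|$ and $|b'-q'|$ are at most $\frac45\eps^2r$. So the images coming from different cells are at positive distance from each other, and $b(E)$ has outer measure at least $1-2T\eps$. Finally $|b(p)-p|=O(\eps)$, so the part of $b(E)$ outside $[0,1]^T$ has outer measure $O(\eps)$.
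\end{proof}

\section{Nonatomic Limits of Nash Equilibria}\label{sec:limits}

\subsection{Approximating the Nonatomic Game}

The surplus function of an atomic game is $\pi\mapsto\sum_i\max_{x\in\X_i}(u_i(x)-\ip\pi x)$.

\begin{definition}\textbf{Approximating Sequence}\\
Atomic games $\G^\nu$ with cost map $c$ approximate $G$ if their total sizes are bounded, $\wb^\nu\to0$, and their surplus functions $V^\nu$ converge pointwise to $V$, possibly after adding constants to the utilities.
\end{definition}

We enlarge $M$ so that it bounds all total sizes. The $V^\nu$ are then $M$-Lipschitz, and their convergence is locally uniform. The definition is met when rescaled strategy sets and utility gradients are uniformly close to those of $G$, as in the constructions of \cite{JW18}. By the law of large numbers, it is also met almost surely by the \emph{sampled games}, in which $\theta_1,\dots,\theta_I$ are drawn independently, $\X_i=\X_{\theta_i}/I$ and $u_i(x)=u_{\theta_i}(Ix)/I$.

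\begin{definition}\textbf{Robust Limit}\label{def:robust}\\
Noise levels for an approximating sequence are admissible if $\sigma_0^\nu\to0$ and $\chi^\nu\to0$. A vector $X^*$ is a robust limit if, for every approximating sequence, all admissible noise levels and every $r>0$, the probability that the smoothed game has an NE with $|X-X^*|\le r$ tends to $1$.
\end{definition}

Admissible levels always exist: take them all equal to $(\wb^\nu)^{1/4}$. Smoothing changes $V^\nu$ by at most $\sum_iw_i|\xi_i|$, and for admissible levels
\begin{equation}\label{eq:small}
\EE\sum_iw_i|\xi_i|\le2M\sqrt T\sigma_0^\nu\longrightarrow0.
\end{equation}

\begin{lemma}\label{lem:graph}
Let $y$ be a profile of $\G^\nu$ and $\pi\in\R^T$. Suppose that $\sum_iu_i(y_i)-\ip\pi Y\ge V^\nu(\pi)-\eps$, and that $|V^\nu-V|\le\eps$ within distance $2M$ of $\pi$. Then $z:=\pi-Y$ satisfies
\[
|\pi-\Pi(z)|=|Y-\ell(z)|\le\sqrt{3\eps}.
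\]
\end{lemma}
\begin{proof}
Let $\pi':=\Pi(z)$, so that $\pi-\pi'=Y-\ell(z)$ has norm at most $2M$. From $V^\nu(\pi')\ge\sum_iu_i(y_i)-\ip{\pi'}Y$ we get $V(\pi')\ge V(\pi)+\ip Y{\pi-\pi'}-3\eps$. Adding the subgradient inequality $V(\pi)\ge V(\pi')-\ip{\ell(z)}{\pi-\pi'}$ gives $|\pi-\pi'|^2\le3\eps$.
\end{proof}

\begin{proposition}\label{prop:uhc}
Along an approximating sequence, every limit point of NE loads is a Wardrop load. In particular, every robust limit is a Wardrop load.
\end{proposition}
\begin{proof}
A deviation of player $i$ changes $c(X)$ by at most $2C_1w_i$. So her NE strategy maximizes $u_i-\ip{c(X)}{\cdot}$ up to $2C_1w_i^2$. Lemma~\ref{lem:graph} applies with $\pi=c(X)$ and $\eps\to0$. A limit point $X^*$ thus satisfies $(c(X^*),X^*)=(\Pi(z),\ell(z))$ for $z=c(X^*)-X^*$. For the second claim, use \eqref{eq:small} to select realizations of the noise that form an approximating sequence and whose NE loads converge to the robust limit.
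\end{proof}

\subsection{Local Minimizers: Convergence of Exact Equilibria}

In this subsection, $X^*$ is a strict local minimizer of $W$, and $r_0>0$ is such that $W(X)>W(X^*)$ for $0<|X-X^*|\le r_0$.

\begin{lemma}\label{lem:local}
Let $(\G^\nu)$ be an approximating sequence, and let $\K^\nu$ be the set of profiles with $|X-X^*|\le r_0$. Then $\K^\nu$ is nonempty for large $\nu$. If $x^\nu$ minimizes $B(X)-\sum_iu_i(x_i)$ on $\K^\nu$ up to $o(1)$, then $X^\nu\to X^*$.
\end{lemma}
\begin{proof}
Let $\pi^*:=c(X^*)$ and $z^*:=\pi^*-X^*$. The minimizer $\pi^\nu$ of $V^\nu+\frac12|\cdot-z^*|^2$ converges to $\Pi(z^*)$, which is $\pi^*$ by Proposition~\ref{prop:dual}. So $\pi^\nu-z^*\to X^*$. This vector lies in $-\partial V^\nu(\pi^\nu)$, which is the sum over $i$ of the convex hulls of the sets of maximizers of $u_i-\ip{\pi^\nu}{\cdot}$.

By the Shapley--Folkman lemma \cite{Starr}, convex hulls are needed for at most $T$ summands. Hence some profile $y^\nu$ of maximizers has its load within $2T\wb^\nu$ of $\pi^\nu-z^*$. Then $Y^\nu\to X^*$ and, by \eqref{eq:fenchel},
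\[
\sum_iu_i(y_i^\nu)=V^\nu(\pi^\nu)+\ip{\pi^\nu}{Y^\nu}\longrightarrow U(X^*).
\]
Thus $\K^\nu$ is eventually nonempty, and the minimum on it is at most $W(X^*)+o(1)$.

Suppose that $X^\nu\to\overline X$ along a subsequence. For each $\pi$ we have $\sum_iu_i(x_i^\nu)\le V^\nu(\pi)+\ip\pi{X^\nu}$, so $\limsup\sum_iu_i(x^\nu_i)\le U(\overline X)$. Therefore $W(\overline X)\le W(X^*)$, and $\overline X=X^*$.
\end{proof}

\begin{theorem}\label{thm:min}
Under Assumption~\ref{ass}, every strict local minimizer of $W$ is a robust limit.
\end{theorem}
\begin{proof}
Let $0<r<r_0/2$. Apply Section~\ref{sec:transport} with $\K=\K^\nu$, $Z=0$ and the parameters \eqref{eq:choice}. The quantities $H$, $\kappa$ and $\sum_i\lambda_iw_i^2$ tend to $0$. So $x(p)$ minimizes $B(X)-\sum_i(u_i(x_i)-\ip{p_i}{x_i})$ on $\K^\nu$ up to $o(1)$, uniformly in $p$.

Let $p$ have the law of $\xi$. By \eqref{eq:small}, every subsequence has a further subsequence along which the games $\G^\nu(p)$ almost surely approximate $G$. By Lemma~\ref{lem:local}, the set
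\[
E:=\{p\in\Omega:|X(p)-X^*|\le r\}
\]
has probability tending to $1$. Once $2\wb^\nu<r_0/2$, unilateral deviations from $x(p)$ stay in $\K^\nu$ for all $p\in E$. Lemma~\ref{lem:NE} and \eqref{eq:gauss} conclude the proof.
\end{proof}

The noise may also come from the heterogeneity of the population itself. We say that $G$ has \emph{Gaussian taste shocks} if its players are pairs $(\theta,g)$, with $g$ standard Gaussian and independent of $\theta$, with strategy sets $\X_\theta$ and utilities $u_\theta(x)-\sigma\ip gx$ for a fixed $\sigma>0$. The potential $W$ is then that of the population with its shocks.

\begin{theorem}\label{thm:sample}
Under Assumption~\ref{ass}, let $G$ have Gaussian taste shocks, and let $X^*$ be a strict local minimizer of $W$. For every $r>0$, the sampled game with $I$ players has an NE with $|X-X^*|\le r$, with probability tending to $1$ as $I\to\infty$.
\end{theorem}
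\begin{proof}
We may assume $r<r_0/2$. Conditionally on the $\theta_i$, the game has the form $\G(\xi)$ with $w_i=M/I$ and $\xi_i=\sigma g_i$. Take $Z=X^*$, $\lambda_i=LM/\sqrt I$ and $\kappa=2LM/\sqrt I$, which satisfy \eqref{eq:kappa}. Define $\K$ and $E$ as in the previous proof. By the law of large numbers and Lemma~\ref{lem:local}, $\PP(\xi\in E)\to1$.

For $p\in E$, we have $\Xi_i(p)=p_i-h-\lambda_ix_i$, where $h:=\kappa(X-X^*)+e(x)$ satisfies
\[
|h|\le\overline h:=\frac{2LMr}{\sqrt I}+\frac{LM^2}{2I}.
\]
Hence the density $\rho$ of $\xi$ satisfies on $E$
\[
\frac{\rho(\Xi(p))}{\rho(p)}\ge1-\frac1{\sigma^2}\Big(\overline h\,\Big|\sum_ip_i\Big|+\sum_i\lambda_iw_i|p_i|+I\overline h^2+\sum_i\lambda_i^2w_i^2\Big).
\]
We have $\EE|\sum_i\xi_i|\le\sigma\sqrt{IT}$ and $\sum_i\lambda_iw_i\to0$. By Lemmas~\ref{lem:NE} and~\ref{lem:volume}, the probability in the statement is at least
\[
1-\frac{2LMr\sqrt T}\sigma-\Big(\frac{2LMr}\sigma\Big)^2-o(1).
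\]
This probability is nondecreasing in $r$, so the same bound holds with any smaller $r$. It therefore tends to $1$.
\end{proof}

\subsection{Other Equilibria: Destruction by One Player}

Let $X^*$ be a regular Wardrop load, and let $\pi^*:=c(X^*)$. Set
\[
C:=Dc(X^*),\quad P:=D\Pi(z^*),\quad R:=\Id-P,\quad J:=D\Gamma(z^*)=P+CR,\quad\widehat C:=PJ^{-1}C.
\]
The matrices $P$ and $R$ are symmetric, positive semidefinite, and commute. The matrix $C$ gives the effect of an extra load on costs when nobody reacts. We shall see that $\widehat C$ gives this effect after the population has reacted.

\begin{lemma}\label{lem:direction}
If the regular Wardrop load $X^*$ is not a local minimizer of $W$, there is a vector $d$ with $\ip d{Cd}<0\le\ip d{\widehat Cd}$.
\end{lemma}
\begin{proof}
The matrix $S:=RJ=RP+RCR$ is symmetric. It vanishes on $\ker R$ and has the same rank as $R$, so $\ker S=\ker R$.

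We first show that $S$ is not positive semidefinite. The Moreau envelope $V(\Pi(z))+\frac12|\ell(z)|^2$ has gradient $-\ell(z)$, hence Hessian $R$ at $z^*$. Expanding it at $z^*$ gives, for $\pi=\Pi(z^*+\delta)$,
\[
V(\pi)-V(\pi^*)+\ip{X^*}{\pi-\pi^*}=\tfrac12\ip\delta{RP\delta}+o(|\delta|^2).
\]
We have $U(X)\le V(\pi)+\ip\pi X$, with equality at $(\pi^*,X^*)$. Therefore
\[
W(X^*+h)-W(X^*)\ge\tfrac12\ip h{Ch}-\tfrac12\ip\delta{RP\delta}-\ip{P\delta}h+o(|h|^2+|\delta|^2).
\]
Write $h=-R\delta_0+h_0$ with $\delta_0\in\operatorname{range}R$ and $h_0\in\ker R$, and take $\delta=\delta_0-kh_0$ for a constant $k$. The right-hand side becomes
\[
\tfrac12\ip{\delta_0}{S\delta_0}-\ip{R\delta_0}{Ch_0}+\tfrac12\ip{h_0}{Ch_0}+k|h_0|^2+o(|h|^2).
\]
If $S$ were positive semidefinite, it would be definite on $\operatorname{range}R$. This quadratic form would then be positive definite for large $k$, and $X^*$ would be a local minimizer. So there is $\zeta$ with $\ip\zeta{S\zeta}<0$.

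Now let $q(d,\delta):=\ip{d-R\delta}{C(d-R\delta)}+\ip\delta{RP\delta}$. The vector $\delta_d:=J^{-1}Cd$ satisfies $C(d-R\delta_d)=P\delta_d$. It is thus a critical point of $q(d,\cdot)$, with value $\ip d{\widehat Cd}$. Since $RP$ is positive semidefinite, the vector $h(d,t):=d-R(\delta_d+t\zeta)$ satisfies
\[
\ip{h(d,t)}{Ch(d,t)}\le q(d,\delta_d+t\zeta)=\ip d{\widehat Cd}+t^2\ip\zeta{S\zeta}.
\]
Let $F$ be a subspace of maximal dimension on which $C$ is negative definite. Suppose that $\ip d{\widehat Cd}<0$ for all nonzero $d\in F$. Then the linear map $h$ is injective on $F\times\R$, and $C$ is negative definite on its image. This contradicts the maximality of $F$.
\end{proof}

\begin{theorem}\label{thm:saddle}
Under Assumption~\ref{ass}, let $X^*$ be a regular Wardrop load that is not a local minimizer of $W$. There is $r>0$ with the following property. To each game of any approximating sequence, one can add a player of vanishing size, with a segment as strategy set and an affine utility, and choose admissible noise levels, so that the probability of an NE with $|X-X^*|\le r$ tends to $0$.
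\end{theorem}
\begin{proof}
\emph{The construction.} Choose $m=m_\nu\to0$ so slowly that $m^3$ exceeds $H^\nu$, $(\sum_iw_i^{3/2})^{1/2}$, and the supremum of $|V^\nu-V|$ on a fixed large ball. Let $d$ be given by Lemma~\ref{lem:direction}, and fix $a$ with $a,a+d\in\R^T_+$. Set
\[
\gamma:=\ip d{(\widehat C-C)d}>0,\qquad\beta:=\ip d{\widehat Ca}+\ip{a+d}{Cd}+\gamma/2.
\]
The new player $I+1$ has the strategies $v_s:=m(a+sd)$, $s\in[0,1]$, with utility $\ip{\pi^*}{v_s}+m^2\beta s$. The enlarged games still approximate $G$.

Take $\sigma_0=\sigma_{I+1}=m^{5/4}$, and $\sigma_i=m^3$ for $1\le i\le I$. Then $\chi\le m^3+O(m^{1/4})$, so these levels are admissible. With probability tending to $1$,
\[
\sigma_0\big(|g_0|+|g_{I+1}|\big)\le m^{9/8},\qquad\sum_{i=1}^Iw_i\sigma_i|g_i|\le m^{9/4}.
\]
On this event, suppose that there is an NE with $|X-X^*|\le r$. Let $v_{\hat s}$ be the strategy of the new player, and let $Y:=X-v_{\hat s}$ be the load of the others. The estimates below are uniform over such equilibria.

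\emph{The reaction of the population.} Let $\pi:=c(X)+\sigma_0g_0$ and $z:=\pi-Y$. Each player $i\le I$ maximizes $u_i-\ip\pi\cdot$ up to $2C_1w_i^2+2w_i\sigma_i|g_i|$. Lemma~\ref{lem:graph}, with $\eps=O(m^{9/4})$, gives $\Pi(z)=c(X)+o(m)$ and $\ell(z)=Y+o(m)$. Hence
\[
\Gamma(z)=c(Y+v_{\hat s})-c(Y)+o(m)=O(m).
\]
By regularity, $|\Gamma(z)|$ is at least a positive constant times $|z-z^*|$ on a neighbourhood of $z^*$. We choose $r$ so small that $z$ lies in this neighbourhood for large $\nu$. Then $z-z^*=O(m)$ and $Y-X^*=O(m)$, so that $J(z-z^*)=Cv_{\hat s}+o(m)$. Consequently
\begin{equation}\label{eq:react}
c(X)=\pi^*+\widehat Cv_{\hat s}+o(m).
\end{equation}

\emph{The new player deviates.} Let $\varphi(s)$ be her cost when she plays $v_s$ against $Y$. We have $\varphi''=2m^2\ip d{Cd}+O(m^3)<0$, so $\hat s\in\{0,1\}$. By \eqref{eq:react},
\[
\varphi(s)=m^2\Big(\big\langle a+sd,\ \widehat C(a+\hat sd)+(s-\hat s)Cd\big\rangle-\beta s\Big)+o(m^2).
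\]
By the choice of $\beta$, this gives
\[
\varphi(1)-\varphi(0)=m^2\gamma\big(\hat s-\tfrac12\big)+o(m^2).
\]
For large $\nu$, she strictly prefers $1$ if $\hat s=0$, and $0$ if $\hat s=1$. This is a contradiction.
\end{proof}

\begin{theorem}\textbf{Characterization of the limits}\label{thm:char}\\
Let $G$ be a nonatomic game satisfying Assumption~\ref{ass}. For almost every $b\in\R^T$, the robust limits of the game with costs $c+b$ are exactly the local minimizers of its potential $W+\ip b\cdot$. They form a nonempty finite set.
\end{theorem}
\begin{proof}
Take $b$ as in Proposition~\ref{prop:generic}. Local minimizers are Wardrop loads, so there are finitely many. Each is strict, since nearby points with the same value would also be local minimizers. There is at least one, because the potential is proper and lower semicontinuous, with bounded domain. By Theorem~\ref{thm:min}, they are robust limits.

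Conversely, a robust limit is a Wardrop load by Proposition~\ref{prop:uhc}. It is regular by the choice of $b$, so it is a local minimizer by Theorem~\ref{thm:saddle}.
\end{proof}

The added player has a convex strategy set and a concave utility. If the players of $G$ do too, as in \cite{JW18}, Theorem~\ref{thm:char} therefore remains true when Definition~\ref{def:robust} is restricted to such splittable games.

\section{Applications}\label{sec:app}

\textbf{Weighted unsplittable routing.} Fix a network with $T$ links and polynomial latencies. Player $i$ sends a demand $d_i$ along a single path, and $\sum_id_i\le1$. Theorem~\ref{thm:unsplit} applies with $w_i=d_i\sqrt T$, $M=\sqrt T$ and $s=1/\sqrt T$. Add to the latencies independent constants, uniform on $[0,1]$. Whatever the demands and the origin--destination pairs, the game then has a pure NE with probability $1-O(\max_id_i^{1/5})$. Thus the nonexistence found in \cite{HK} concerns a vanishing fraction of the constant terms as the players become small.

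\textbf{Economies of scale.} Let each player split a unit demand between two links, without utilities. The costs are
\[
c_1(X)=X,\qquad c_2(X)=1-X+8\big(X-\tfrac14\big)\big(X-\tfrac12\big)\big(X-\tfrac34\big).
\]
As a function of the load $s$ of the second link, the potential has derivative $8(s-\frac14)(s-\frac12)(s-\frac34)$. The Wardrop loads are $s=\frac14,\frac12,\frac34$. At each of them $P$ is the orthogonal projection onto the line spanned by $(1,1)$, and $J$ is invertible because $c_1'(1-s)+c_2'(s)\ne0$. By Theorems~\ref{thm:min} and~\ref{thm:saddle}, the loads $\frac14$ and $\frac34$ are robust limits, and $\frac12$ is not.

\section*{Conclusion}

For $C^3$ costs and under a vanishing random perturbation, the passage from atomic to nonatomic routing needs neither convexity nor monotonicity. Existence of exact equilibria rests on the symmetry of the cost Jacobian. For almost all tolls, their robust limits are the local minimizers of the Beckmann potential.

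Three questions remain open. The best exponent in the granularity $\chi$ lies between $3/2$ and $2$, and we have not determined it. The proofs give no efficient way to compute the equilibrium for a given realization of the noise. They also use the smoothness of the costs, so nondifferentiable tariffs are not covered.

\end{document}
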